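# On Stochastic Approximation: A Short Proof of Wolff's Mean Square Criterion, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolff (1970) asserted that the Robbins–Monro process converges both in the quadratic mean and with probability one exactly when its coefficients satisfy $a_n\to0$ and $\sum a_n=\infty$. He assumed that the regression function lies between two lines of positive slope through the root, and that the variance is bounded, and bounded away from zero near the root. We give a short proof of the quadratic mean assertion under these hypotheses. The assertion about probability one is false, even for errors $\pm1$. We prove that a coefficient sequence gives both kinds of convergence in all models of his class if and only if $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

## 1. Introduction and Summary

The following problem goes back to Robbins and Monro [1]. At any real level $x$ one may observe a random variable $Y(x)$ with unknown distribution function $F(y|x)$, Borel in $x$. Write $M(x)$ for its mean and $\sigma^2(x)$ for its variance. Given $\alpha$, one seeks the root $\theta$ of

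$$M(x)=\alpha. \tag{1}$$

Classically, one takes positive coefficients with

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty, \tag{2}$$

starts from a constant $X_1$, and puts

$$X_{n+1}=X_n-a_n(Y_n-\alpha). \tag{3}$$

Here $Y_n$ has conditional distribution $F(\cdot|X_n)$ given $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Under (2) and suitable assumptions on $F$, convergence with probability one was established by Blum [2] and Dvoretzky [3].

Wolff [4] proposed to replace (2) by

$$a_n\to0,\qquad \sum a_n=\infty. \tag{4}$$

His Theorem 1 says that (4) suffices for convergence in the quadratic mean and with probability one, if $M$ grows linearly away from $\theta$ and the variance is bounded (conditions (5)–(7) below). His Theorem 2 says that (4) is also necessary under the further conditions (5′) and (8).

**These theorems cannot be proved as printed, because their claim of convergence with probability one is false.** Theorem 3 below gives counterexamples. All their other claims are proved here with the hypotheses unchanged (Theorems 1 and 2). We also show that the extra requirement $\sum a_n^2<\infty$ restores the false claim, and that no weaker requirement on the coefficients does so for the whole class of models.

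Criterion (4) was later obtained for convergence in expectation of the noisy randomized Kaczmarz algorithm by Lin and Zhou [5], and of online mirror descent by Lei and Zhou [6]. Like us, Lei and Zhou bound a one-step identity from both sides. That (4) need not give convergence with probability one is implicit in the work of Li [7] on identically distributed errors. Nguyen, Nguyen, Nguyen and Maguluri [8, Theorem 2.2] give counterexamples for power-law coefficients and martingale difference errors. Our Theorem 3(ii) treats every sequence that satisfies (4) but not (2), and its errors come from a single family $F(y|x)$, as Wolff's setting requires.

The devices in the convergence proof are old. Separate treatment of a step that overshoots the root, and stopping at the first large deviation, occur in Dvoretzky [3]. Subtracting $\varepsilon$ from a recursive inequality is a standard way to prove lemmas such as those of Polyak [9, Section 2.2]. The simplification lies in their arrangement: one identity, combined with the growth condition as it stands, yields both directions of the criterion.

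## 2. Lemmas

Both lemmas are classical. The quadratic mean criterion needs only the first. The second is a form of Ville's maximal inequality [10].

**Lemma A.** *If $t_N,\dots,t_n\in[0,1]$, then*

$$1-\sum_{i=N}^n t_i\;\le\;\prod_{i=N}^n(1-t_i)\;\le\;\exp\Big(-\sum_{i=N}^n t_i\Big).$$

**Lemma B.** *Let $V_n\ge0$ be integrable and $\mathcal F_n$-measurable. Suppose that $E(V_{n+1}|\mathcal F_n)\le V_n+b_n$ for $n\ge N$, with constants $b_n\ge0$. Then for $\lambda>0$,*

$$\lambda\,P\Big\{\sup_{n\ge N}V_n>\lambda\Big\}\le EV_N+\sum_{n\ge N}b_n .$$

The left side of Lemma A follows by induction from $(1-s)(1-t)\ge1-s-t$ for $s,t\ge0$. The right side follows from $1-t\le e^{-t}$.

For Lemma B, let $\tau$ be the first $n\ge N$ with $V_n>\lambda$, or $\infty$ if there is none, and put $W_n=V_{\min(n,\tau)}$. Then $W_{n+1}-W_n=(V_{n+1}-V_n)1_{\{\tau>n\}}$ and $\{\tau>n\}\in\mathcal F_n$, so $EW_{n+1}\le EW_n+b_n$. Hence

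$$\lambda P\{\tau\le n\}\le EW_n\le EV_N+\sum_{i\ge N}b_i .$$

Now let $n\to\infty$.

## 3. Convergence to the Root of a Regression Equation

We keep the numbering of the hypotheses in [4]. There are constants $c_2\ge c_1>0$, $c_3\ge0$ and $c_4<\infty$ such that, for all $x$,

$$c_1|x-\theta|\le|M(x)-\alpha|\le c_2|x-\theta|+c_3, \tag{5}$$

$$\operatorname{sign}(M(x)-\alpha)=\operatorname{sign}(x-\theta), \tag{6}$$

$$\sigma^2(x)\le c_4. \tag{7}$$

Condition **(5′)** is (5) with $c_3=0$. The last hypothesis is that, for some $c_5,\delta>0$,

$$\sigma^2(x)\ge c_5\quad\text{whenever } |x-\theta|<\delta. \tag{8}$$

**Theorem 1.** *Under (4)–(7), $E(X_n-\theta)^2\to0$. If in addition $\sum a_n^2<\infty$, then $X_n\to\theta$ with probability one.*

**Theorem 2.** *Under (5′), (6), (7) and (8), $E(X_n-\theta)^2\to0$ if and only if (4) holds.*

The additional assumption in Theorem 1 cannot be omitted. Both models in the next theorem satisfy (5)–(8), with $c_3=0$.

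**Theorem 3.** *(i) Let $\theta=\alpha=X_1=0$, and let $Y(x)=x\pm1$ with probability $1/2$ each. There is a sequence satisfying (4) for which, with probability one, $X_n>1/4$ infinitely often.*

*(ii) Let $\{a_n\}$ be any sequence satisfying (4) with $\sum a_n^2=\infty$, and let $\alpha$ and $X_1$ be given. There are numbers $\theta$ and $c>0$, and a family $F(y|x)$ with $M(x)=\alpha+c(x-\theta)$ and $\sigma^2(x)\equiv c^2$, for which, with probability one, $|X_n-\theta|\ge1/2$ infinitely often.*

**Corollary.** *Fix $\alpha$, $X_1$ and a positive sequence $\{a_n\}$. The process converges to the root both in the quadratic mean and with probability one, for every family satisfying (5′), (6), (7) and (8), if and only if (2) holds.*

**Proof of Theorem 1.** Translate so that $\theta=\alpha=0$, and put

$$E_n=EX_n^2,\qquad D_n=|X_n|-a_n|M(X_n)|.$$

A second moment is the squared mean plus the variance, and by (6), $X_n$ and $M(X_n)$ have the same sign. Therefore

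$$E(X_{n+1}^2|\mathcal F_n)=D_n^2+a_n^2\sigma^2(X_n). \tag{9}$$

Condition (5) gives directly

$$(1-c_2a_n)|X_n|-c_3a_n\;\le\;D_n\;\le\;(1-c_1a_n)|X_n|. \tag{10}$$

These two relations hold for any positive coefficients. Together with (7), they show by induction that every $E_n$ is finite.

Once $c_2a_n\le1$, relation (10) places $D_n$ between $-c_3a_n$ and $(1-c_1a_n)|X_n|$. Thus $D_n^2$ is at most the sum of the squares of these two numbers. Since $0\le1-c_1a_n\le1$, we obtain, with $K=c_3^2+c_4$,

$$E(X_{n+1}^2|\mathcal F_n)\le(1-c_1a_n)X_n^2+Ka_n^2. \tag{11}$$

Given $\varepsilon>0$, choose $N$ so that $c_2a_n\le1$ and $Ka_n\le c_1\varepsilon$ for all $n\ge N$. Taking expectations in (11) gives

$$E_{n+1}-\varepsilon\le(1-c_1a_n)(E_n-\varepsilon),\qquad n\ge N.$$

Hence $E_{n+1}-\varepsilon\le(E_N-\varepsilon)\prod_{i=N}^n(1-c_1a_i)$, and the product tends to zero by Lemma A and (4). So $\limsup E_n\le\varepsilon$ for every $\varepsilon>0$, that is, $E_n\to0$.

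By (11) and Lemma B, for every $\lambda>0$ and all large $N$,

$$\lambda\,P\Big\{\sup_{n\ge N}X_n^2>\lambda\Big\}\le E_N+K\sum_{n\ge N}a_n^2. \tag{12}$$

If $\sum a_n^2<\infty$, the right side tends to zero as $N\to\infty$. Thus $X_n\to0$ with probability one. ∎

**Proof of Theorem 2.** Sufficiency is contained in Theorem 1. For necessity, take $\theta=\alpha=0$ again and suppose that $E_n\to0$. We use the two terms of (9) in turn.

For large $n$, Chebyshev's inequality gives $P\{|X_n|<\delta\}\ge1/2$. The second term of (9) and condition (8) then give

$$E_{n+1}\ge\tfrac12c_5a_n^2 .$$

Hence $a_n\to0$, and $E_n>0$ for all large $n$.

The first term of (9) and the left side of (10), with $c_3=0$, give

$$E_{n+1}\ge(1-c_2a_n)^2E_n$$

as soon as $c_2a_n\le1$. For every large $N$ we have $E_N>0$, so $E_n\to0$ forces $\prod_{i=N}^n(1-c_2a_i)\to0$. By Lemma A, $c_2\sum_{i\ge N}a_i\ge1$. The tails of $\sum a_n$ therefore do not tend to zero, and the series diverges. ∎

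**Proof of Theorem 3.** Both parts use the second Borel–Cantelli lemma: if independent events have probabilities with infinite sum, then with probability one infinitely many of them occur.

(i) Form $\{a_n\}$ by listing, for $k=1,2,\dots$, a total of $2^k$ blocks, each consisting of $k$ terms equal to $1/k$. Every block has sum one, so (4) holds. The process is

$$X_{n+1}=(1-a_n)X_n+a_n\xi_n$$

with independent fair signs $\xi_n$. In particular $|X_n|\le1$ for all $n$.

In a given block of length $k$, all signs equal $+1$ with probability $2^{-k}$. These events are independent, and their probabilities sum to $\sum_k2^k2^{-k}=\infty$. So with probability one there are infinitely many such blocks. If one of them begins at index $n$, then

$$1-X_{n+k}=(1-1/k)^k(1-X_n)\le2/e<3/4 .$$

(ii) We use rare jumps of size one, as in the classical proof that Kolmogorov's variance criterion for the strong law is sharp. The obstacle is that $F(y|x)$ may not depend on $n$. We overcome it by making $n$ recoverable from $X_n$.

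Choose $c>0$ so that $b_n=ca_n<1$ for all $n$. Let $G$ be the countable subfield of the reals generated by the $b_n$. Choose $\theta$ so that $z=X_1-\theta\notin G$, and translate so that $\theta=\alpha=0$. Put

$$p_n=\prod_{i<n}(1-b_i),\qquad S_n=p_nz+G .$$

The $p_n$ are distinct elements of $G$. The countable sets $S_n$ are therefore disjoint, since $(p_n-p_m)z\in G$ with $n\ne m$ would imply $z\in G$.

For $x\in S_n$ define

$$Y(x)=c\,(x-\eta/b_n),\qquad P\{\eta=1\}=P\{\eta=-1\}=b_n^2/2,\quad P\{\eta=0\}=1-b_n^2 .$$

For $x$ outside all the $S_n$, use the same formula with $n=1$. This family is Borel in $x$, with $M(x)=cx$ and $\sigma^2(x)=c^2$.

We have $X_1\in S_1$. If $X_n\in S_n$, then

$$X_{n+1}=(1-b_n)X_n+\eta_n\in S_{n+1},$$

where $\eta_n$ is the value of $\eta$ at step $n$. So $X_n\in S_n$ for all $n$, and the conditional law of $\eta_n$ given the past is not random. The $\eta_n$ are thus independent, with $\sum P\{\eta_n\ne0\}=\sum b_n^2=\infty$. With probability one, $\eta_n\neq0$ infinitely often, and each time $|X_n|+|X_{n+1}|\ge1$. ∎

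**Proof of the Corollary.** Theorem 1 shows that (2) suffices. Conversely, suppose both kinds of convergence hold for every such family. Theorem 2, applied to $Y(x)=\alpha+x\pm1$, gives (4). Theorem 3(ii) then excludes $\sum a_n^2=\infty$. ∎

## 4. Concluding Remarks

The error in [4] is its formula (13). There the process is frozen when it first leaves a neighborhood of $\theta$ after a late time $N$, and the frozen process is said to inherit the small mean square error of the original one. But a frozen path is no longer drawn back to $\theta$. In Theorem 3(i), almost every path eventually freezes outside $(-1/4,1/4)$, however large $N$ is. What is missing is the term $K\sum_{n\ge N}a_n^2$ of (12). Truncating the process, as suggested at the end of [4], does not help, because in this example truncation to $[-1,1]$ never acts.

The necessity proof in [4] also treats as nonrandom the time after which $X_n$ stays near $\theta$. Chebyshev's inequality removes the need for such a time.

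Compared with [4], the proof above dispenses with both lemmas on weighted sums of products, with the auxiliary constants $c_6,\dots,c_{10}$, and with the case distinction in the converse. The usual modern proof expands the square in (9), absorbs the resulting error terms, and then appeals to a recursion lemma as in [9] and to the Robbins–Siegmund theorem [11]. The gain over that proof is smaller. Here (10) replaces the expansion and absorption and serves the converse as well, and no martingale convergence theorem is used.

Finally, the Corollary concerns a whole class of models. For a particular error distribution, convergence with probability one may hold although $\sum a_n^2=\infty$. Results of this kind are in [7] and [8].
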